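\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of strong convergence and fast rates for a Tikhonov
regularized inertial dynamical system and algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the inertial system of Sun, Tian and Zhang, which combines
vanishing damping, Hessian-driven damping, time scaling and Tikhonov
regularization. We first give a short proof of their theorem on strong
convergence to the minimum norm solution with simultaneous fast rates. The proof
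measures the mechanical energy from the moving equilibrium of the system and
adds one mixed term. It needs no case distinction and gives better rates under
fewer assumptions. Then we observe that this energy is convex in the state, so
that the same estimates prove the corresponding theorem for the inertial
proximal algorithm.
\end{abstract}

\noindent\textbf{Keywords} Convex optimization $\cdot$ Tikhonov regularization
$\cdot$ Hessian-driven damping $\cdot$ Strong convergence

\section{Introduction}

Suppose that $g$ is a convex and Fr\'echet differentiable (hence $C^1$) function
on a real Hilbert space $\X$, and that the problem
\begin{equation}\label{P}
\min_{x\in\X} g(x)
\end{equation}
has a solution. We write $x^*$ for its solution of minimum norm.

Su et al.\ \cite{SBC} model Nesterov's method for the problem \eqref{P} by an
inertial system with damping $\alpha/t$. In order to select $x^*$, Attouch et
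al.\ \cite{ACR} add a vanishing Tikhonov term to that system. For
\begin{equation}\label{L}
\ddot x(t)+\frac{\alpha}{t^q}\dot x(t)+\nabla g(x(t))+\frac{a}{t^p}x(t)=0,
\qquad 0<q<1,
\end{equation}
Attouch et al.\ \cite{ABCR1} obtain fast rates together with strong convergence
to $x^*$ when $p=2q$, and they include Hessian-driven damping in \cite{ABCR2}.
L\'aszl\'o treats the system \eqref{L} for $0<p<q+1$ in \cite{L1}, and a
proximal discretization in \cite{L2}. Bo\c t and Sonntag \cite{BS}, working in a
multiobjective setting, extend the rate $\OO(t^{-p})$ for the values to this
whole range. These strong convergence proofs compare the trajectory with the
Tikhonov path, that is, with the minimizers of the regularized objectives.

More recently, Li et al.\ \cite{LHX} analyze the system \eqref{L} with an energy
centred at $x^*$. They prove strong convergence, the rate $o(t^{-p})$ for the
values and the rate $o(t^{-p/2})$ for the velocity, including the case $p=q+1$.
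Their argument is short, but it does not treat Hessian-driven damping or time
scaling, and it gives no rate for the distance to the Tikhonov path.

Sun et al.\ \cite{STZ} study the more general system
\begin{equation}\label{DS}
\ddot x(t)+\frac{\alpha}{t^q}\dot x(t)+\beta\nabla^2g(x(t))\dot x(t)
+\delta(t)\nabla g(x(t))+\frac{a}{t^p}x(t)=0,\qquad t\ge t_0>0.
\end{equation}
Their main result \cite[Theorem 3.4]{STZ} gives, for $q<p<q+1$, strong
convergence to $x^*$ with rates for the values, the velocity and the distance to
the Tikhonov path. Its proof estimates eight groups of mixed terms, tunes three
auxiliary constants, distinguishes two cases and refers to \cite{L1} for the
final integration. The discrete counterpart \cite[Theorem 4.2]{STZ} has a
separate proof, with a six-term energy and an appendix.

Our aim is to prove these two theorems by one short computation. The
contributions are the following.
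\begin{itemize}
\item[(i)] We prove \cite[Theorem 3.4]{STZ}, restated below as
Corollary~\ref{cor}, from two inequalities for one energy. The statement in
\cite{STZ} has one misprinted exponent, which we correct
(Remark~\ref{misprint}).
\item[(ii)] We deduce \cite[Theorem 4.2]{STZ} from the same two inequalities.
\item[(iii)] In both settings we obtain one set of rates for the whole range of
$p$. In particular, the values converge at the rate $o(1/(\delta(t)t^p))$ for
every $p<q+1$.
\end{itemize}

The tools are classical. Adding a small product of position and velocity to the
mechanical energy is standard for damped equations; see Haraux and Zuazua
\cite{HZ}. Freezing time and then estimating the motion of the equilibrium is
the usual method for slowly varying systems \cite[Section 9.6]{K}, and Attouch
and Cominetti \cite{AC} track regularization paths of first-order flows in a
similar way. Writing Hessian-driven damping as a first-order system goes back to
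Alvarez et al.\ \cite{AABR}. Energies whose weights are not tied to the damping
exponent $q$ occur in \cite{BS,LHX}. The simplification here comes from centring
the position, the velocity variable and the gradient all at the moving
equilibrium.

Section 2 collects notation and the elementary properties of the Tikhonov path.
Section 3 treats the system \eqref{DS}, and Section 4 the algorithm. Section 5
gives an example concerning the misprinted exponent. No result of \cite{STZ} is
used in the proofs.

\section{Preliminaries}

Throughout, $\alpha,a>0$, $\beta\ge0$, $0<q<1$ and $0<p<q+1$. We set
\[
r:=\max\{q,p-q\},\qquad s:=1-r+\frac p2 .
\]
Since $p/2\le r<1$, we have $p/2<s\le1$. The function $\delta$ is positive. We
assume that, for large $t$, it is locally Lipschitz and satisfies
\begin{equation}\label{D}
0\le t\dot\delta(t)\le K\delta(t)\quad\text{almost everywhere}
\end{equation}
for some $K>0$. A differentiable function satisfying these inequalities
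everywhere is automatically locally Lipschitz. We abbreviate
\[
\gamma:=\alpha t^{-q},\qquad \epsilon:=at^{-p},\qquad
\mu:=\epsilon/\delta,\qquad \sigma:=\delta-\beta\gamma .
\]
For large $t$, the function $\delta$ is bounded away from zero, so $\mu\to0$ and
$\delta/2\le\sigma\le\delta$. The letter $C$ denotes constants that depend only
on the parameters, on $\delta$ and on $\|x^*\|$.

With $v:=\dot x+\beta\nabla g(x)$ and $z:=(x,v)$, the system \eqref{DS} reads
\begin{equation}\label{F}
\dot z=F(t,z):=\bigl(v-\beta\nabla g(x),\;
-\gamma v-\sigma\nabla g(x)-\epsilon x\bigr).
\end{equation}
By a global solution of \eqref{DS} we mean the first component of a locally
absolutely continuous solution of \eqref{F} on $[t_0,+\infty)$.

The Tikhonov path $y_t$, written $x_t$ in \cite{STZ}, is the minimizer of
$g+\frac{\mu(t)}2\|\cdot\|^2$. It satisfies
\[
\xi_t:=\nabla g(y_t)=-\mu(t)y_t .
\]
The next lemma is well known (see, e.g., \cite{ABCR1}); we include its proof.

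\begin{lemma}\label{path}
We have $\|y_t\|\le\|x^*\|$ and $y_t\to x^*$ strongly. For large $t$, the path
is locally Lipschitz and, almost everywhere,
\[
\|\dot y_t\|\le\frac Ct,\qquad \|\dot\xi_t\|\le\frac{C\epsilon}{\delta t}.
\]
\end{lemma}

\begin{proof}
Monotonicity of $\nabla g$ between $y_t$ and $x^*$ gives
$\ip{y_t}{y_t-x^*}\le0$. Hence $\|y_t\|\le\|x^*\|$ and
$\|y_t-x^*\|^2\le\ip{x^*}{x^*-y_t}$. Since
$g(y_t)\le g(x^*)+\frac\mu2\|x^*\|^2$, every weak cluster point of $y_t$ is a
minimizer of norm at most $\|x^*\|$, and so equals $x^*$. Thus
$y_t\rightharpoonup x^*$, and the bound on $\|y_t-x^*\|^2$ makes the convergence
strong.

Monotonicity between $y_t$ and $y_\tau$ gives
$\mu(t)\|y_t-y_\tau\|\le|\mu(t)-\mu(\tau)|\,\|y_\tau\|$. So the path is locally
Lipschitz, hence differentiable almost everywhere. Both bounds now follow from
$|\dot\mu|\le(p+K)\mu/t$ and $\xi_t=-\mu y_t$.
\end{proof}

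\section{Asymptotic analysis of the system (\ref{DS})}

We first prove one set of estimates for all $0<p<q+1$, and then read off the
theorem of \cite{STZ}.

\begin{theorem}\label{main}
Assume \eqref{D}, and let $x$ be a global solution of the system \eqref{DS}.
Then $x(t)\to x^*$ strongly as $t\to+\infty$, and
\begin{gather*}
\|x(t)-y_t\|=\OO\Bigl(\frac1{t^{1-r}}\Bigr),\qquad
g(x(t))-g(x^*)=o\Bigl(\frac1{\delta(t)t^p}\Bigr),\\
\|\dot x(t)+\beta\nabla g(x(t))\|
=\OO\Bigl(\frac1{t^s}+\frac{\beta}{\delta(t)t^p}\Bigr).
\end{gather*}
\end{theorem}

\begin{proof}
For a time $t$ and an arbitrary state $z=(x,v)\in\X\times\X$, put
\[
u:=x-y_t,\quad w:=v-\beta\xi_t,\quad G:=\nabla g(x)-\xi_t,\quad
D:=g(x)-g(y_t)-\ip{\xi_t}{u}.
\]
Convexity gives $0\le D\le\ip Gu$. Since $\delta\xi_t+\epsilon y_t=0$, we have
\[
F(t,z)=(w-\beta G,\;-\gamma w-\sigma G-\epsilon u).
\]
Let $\kappa:=(\frac2\alpha+\frac\alpha{2a})^{-1}t^{-r}$. By the definition of
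$r$ and the arithmetic--geometric mean inequality,
\begin{equation}\label{kappa}
\frac1\kappa\ge\frac2\gamma+\frac{\gamma}{2\epsilon}\ge\frac2{\sqrt\epsilon}
\qquad(t\ge1).
\end{equation}
We define the mechanical energy, its perturbation and its rescaling by
\[
H:=\sigma D+\frac\epsilon2\|u\|^2+\frac12\|w\|^2,\qquad
E:=H+\kappa\ip uw,\qquad V(t,z):=t^{2s}E .
\]
From now on $t\ge T$, where $T$ is large and independent of $z$. As
$\kappa\le\sqrt\epsilon/2$, we have $\kappa|\ip uw|\le H/2$, and so
\begin{equation}\label{equiv}
\tfrac12H\le E\le\tfrac32H .
\end{equation}

\emph{Firstly, we keep the time fixed.} Write $L\phi:=\ip{\nabla_z\phi}{F}$ for
the derivative of a function $\phi$ along $F(t,\cdot)$. Then
\[
LH=\ip{\sigma G+\epsilon u}{w-\beta G}-\ip{w}{\gamma w+\sigma G+\epsilon u}
\le-\gamma\|w\|^2-\beta\sigma\|G\|^2
\]
and
\begin{align*}
L\ip uw&=\|w\|^2-\beta\ip Gw-\gamma\ip uw-\sigma\ip Gu-\epsilon\|u\|^2\\
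&\le-H+\Bigl(2+\frac{\gamma^2}{2\epsilon}\Bigr)\|w\|^2+\frac{\beta^2}2\|G\|^2 .
\end{align*}
Here we used $\ip Gu\ge D\ge0$, together with
$-\beta\ip Gw\le\frac{\beta^2}2\|G\|^2+\frac12\|w\|^2$ and
$-\gamma\ip uw\le\frac\epsilon2\|u\|^2+\frac{\gamma^2}{2\epsilon}\|w\|^2$.
Now $\kappa(2+\frac{\gamma^2}{2\epsilon})\le\gamma$ by \eqref{kappa}, and
$\beta\kappa\le2\sigma$ for large $t$. Hence $LE\le-\kappa H$, and
\eqref{equiv} gives
\begin{equation}\label{A}
LV\le-\tfrac23\kappa V .
\end{equation}

\emph{Secondly, we keep the state fixed.} Since $\nabla g(y_t)=\xi_t$, we have
$\partial_tD=-\ip{\dot\xi_t}{u}$. Thus, for almost every $t$,
\[
\partial_tE=\dot\sigma D+\frac{\dot\epsilon}2\|u\|^2+\dot\kappa\ip uw
-\ip{\dot y_t}{\epsilon u+\kappa w}
-\ip{\dot\xi_t}{(\sigma+\beta\kappa)u+\beta w}.
\]
The logarithmic derivatives of $\sigma,\epsilon,\kappa$ are $\OO(1/t)$, so the
first three terms are at most $CH/t$. By Lemma~\ref{path} and
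$\kappa+\epsilon/\delta\le C\sqrt\epsilon$, the last two are at most
\[
\frac Ct\bigl(\epsilon\|u\|+\sqrt\epsilon\,\|w\|\bigr)
\le\frac{2C}t\sqrt{\epsilon H}.
\]
The exponent $s$ was chosen so that $t^{s-1}\sqrt\epsilon=\sqrt a\,t^{-r}$ is a
constant multiple of $\kappa$. With \eqref{equiv}, this yields
$\partial_tV\le CV/t+C\kappa\sqrt V$. Since $r<1$, we have $C/t\le\kappa/6$ for
large $t$. Also $C\sqrt V\le V/6+M$ with $M:=\frac32C^2$. Therefore
\begin{equation}\label{B}
\partial_tV\le\kappa\bigl(\tfrac13V+M\bigr).
\end{equation}

\emph{Finally, we follow the solution.} As $V$ is a $C^1$ function of
$(t,\delta(t),y_t,z)$, it is locally absolutely continuous along the solution
and the chain rule applies. Adding \eqref{A} and \eqref{B}, we get
\[
\frac{d}{dt}V(t,z(t))\le\kappa\Bigl(M-\frac13V(t,z(t))\Bigr)
\quad\text{almost everywhere}.
\]
Hence $V(t,z(t))\le\max\{V(T,z(T)),3M\}$, and so $H=\OO(t^{-2s})$. The three
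terms of $H$ give
\begin{equation}\label{rates}
\delta D=\OO(t^{-2s})=o(t^{-p}),\qquad \|u\|=\OO(t^{r-1}),\qquad
\|w\|=\OO(t^{-s}).
\end{equation}
In particular $x(t)\to x^*$, by Lemma~\ref{path}. Moreover,
$\|\xi_t\|\le\mu\|x^*\|$ and $g(y_t)-g(x^*)\le\ip{\xi_t}{y_t-x^*}$, so
\begin{equation}\label{back}
\|v\|\le\|w\|+\beta\mu\|x^*\|,\qquad
g(x)-g(x^*)\le D+\ip{\xi_t}{x-x^*}\le D+\mu\|x^*\|\,\|x-x^*\| .
\end{equation}
Since $\mu=a/(\delta t^p)$, the remaining two estimates follow.
\end{proof}

\begin{corollary}[{\cite[Theorem 3.4]{STZ}}]\label{cor}
Let $q<p<q+1$. Let $\delta$ be differentiable and non-decreasing, and suppose
that, for large $t$,
\[
t\dot\delta(t)\le K\delta(t)\qquad\text{and}\qquad
t^p\dot\delta(t)+pt^{p-1}\delta(t)\ge a\beta .
\]
Then every global solution $x$ of the system \eqref{DS} has the following
properties as $t\to+\infty$.
\begin{itemize}
\item[\rm(i)] $x(t)\to x^*$ strongly.
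\item[\rm(ii)] If $p<\frac12(3q+1)$, then
$g(x(t))-g(x^*)=\OO\bigl(\frac1{\delta(t)t^p}\bigr)$,
\[
\|\dot x(t)+\beta\nabla g(x(t))\|=\OO\bigl(t^{-(p+1-r)/2}\bigr),\qquad
\|x(t)-y_t\|=\OO\bigl(t^{-(1-q)/2}\bigr).
\]
\item[\rm(iii)] If $p\ge\frac12(3q+1)$, then
\[
\|\dot x(t)+\beta\nabla g(x(t))\|=\OO\bigl(t^{-(2q-p+1)}\bigr),\qquad
\|x(t)-y_t\|=\OO\bigl(t^{-(q-p+1)}\bigr).
\]
Moreover, $g(x(t))-g(x^*)$ is $\OO\bigl(\frac1{\delta(t)t^p}\bigr)$ for
$p\le\frac13(4q+2)$, and $\OO\bigl(\frac1{\delta(t)t^{4q-2p+2}}\bigr)$ for
$p>\frac13(4q+2)$.
\end{itemize}
\end{corollary}

\begin{proof}
We apply Theorem~\ref{main}, which contains (i). Integrating
$\frac d{dt}(t^p\delta)\ge a\beta$ gives $\beta/(\delta t^p)=\OO(1/t)$. As
$s\le1$, the velocity estimate becomes $\OO(t^{-s})$. It remains to compare
exponents. In (ii), $r<\frac{1+q}2$, so $1-r>\frac{1-q}2$, and
$s-\frac{p+1-r}2=\frac{1-r}2>0$. In (iii), $p>2q$, so $1-r=q-p+1$ and
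$s-(2q-p+1)=\frac p2-q>0$. Lastly, $p>\frac13(4q+2)$ means $p>4q-2p+2$, so the
rate $o(1/(\delta t^p))$ implies all the stated bounds on the values.
\end{proof}

\begin{remark}\label{misprint}
The last exponent in (iii) is printed as $4p-2q+2$ in the statement of
\cite[Theorem 3.4]{STZ}. The proof given there arrives at $4q-2p+2$, which is
also the exponent in \cite[Theorem 4.2]{STZ} and in \cite{L1}.
Example~\ref{ex} shows that the printed version is false.
\end{remark}

\begin{remark}
\begin{itemize}
\item[(i)] In \cite{L1,STZ}, the two parts of $\|x\|^2-\|y_t\|^2$ in the
derivative of the energy are estimated separately. This leaves an error that
does not vanish on the path and produces the threshold $\frac12(3q+1)$. In the
proof above, every term of $\partial_tE$ vanishes at the equilibrium
$(y_t,\beta\xi_t)$, and no threshold appears.
\item[(ii)] Theorem~\ref{main} uses none of the assumptions $p>q$,
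$\delta(t)\to+\infty$ and $\frac d{dt}(t^p\delta)\ge a\beta$ of \cite{STZ}. It
therefore covers the system \eqref{L}. For $p=2q$, it improves the rate
$\OO(t^{-(1-q)/2})$ of \cite{ABCR1} for the distance to the path to
$\OO(t^{-(1-q)})$.
\end{itemize}
\end{remark}

\section{Convergence of the associated algorithm}

Fix $h>0$, a positive sequence $(\delta_k)$ and $x_0,x_1\in\X$, and let
$t_k:=kh$. The algorithm (IPGA) of \cite{STZ} computes $x_{k+1}$, by one
proximal step, as the solution of
\begin{equation}\label{IPGA}
\begin{split}
\frac{x_{k+1}-2x_k+x_{k-1}}{h^2}+\gamma(t_k)\frac{x_{k+1}-x_k}h
&+\beta\frac{\nabla g(x_{k+1})-\nabla g(x_k)}h\\
&+\delta_k\nabla g(x_{k+1})+\epsilon(t_k)x_{k+1}=0 .
\end{split}
\end{equation}
Let $\bar x_k$ be the minimizer of
$g+\frac{\epsilon(t_k)}{2\delta_k}\|\cdot\|^2$.

\begin{theorem}\label{disc}
Suppose that $0\le k(\delta_{k+1}-\delta_k)\le K\delta_k$ for large $k$, and let
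$(x_k)$ satisfy \eqref{IPGA}. Then $x_k\to x^*$ strongly, and
\[
\|x_k-\bar x_k\|=\OO\Bigl(\frac1{k^{1-r}}\Bigr),\qquad
g(x_k)-g(x^*)=o\Bigl(\frac1{\delta_kk^p}\Bigr).
\]
If $p\ge1$, then also
\[
\|x_k-x_{k-1}\|=\OO\Bigl(\frac1{k^s}\Bigr),\qquad
\|\nabla g(x_k)\|=\OO\Bigl(\frac1{\delta_kk^s}\Bigr).
\]
\end{theorem}

\begin{proof}
Let $\delta$ be the piecewise affine function with $\delta(t_k)=\delta_k$. It
satisfies \eqref{D} with $2K$ in place of $K$, and $y_{t_k}=\bar x_k$. We use
the function $V$ from the proof of Theorem~\ref{main}, recalling that \eqref{A}
and \eqref{B} hold at every state. With
$v_k:=(x_k-x_{k-1})/h+\beta\nabla g(x_k)$ and $z_k:=(x_k,v_k)$, the scheme
\eqref{IPGA} is the implicit Euler method
\begin{equation}\label{Euler}
z_{k+1}=z_k+hF(t_k,z_{k+1}).
\end{equation}

Let $k$ be large, and put $V_k:=V(t_k,z_k)$ and $\theta_k:=h\kappa(t_k)/3$. The
function $V(t_k,\cdot)$ is convex, because $E$ is the sum of $\sigma D$ and a
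nonnegative quadratic form in $(u,w)$. So \eqref{Euler} and \eqref{A} give
\[
V_k\ge V(t_k,z_{k+1})-h\,LV(t_k,z_{k+1})\ge(1+2\theta_k)V(t_k,z_{k+1}).
\]
Integrating \eqref{B} over $[t_k,t_{k+1}]$ at the fixed state $z_{k+1}$, and
using that $\kappa$ decreases, we obtain
\[
V_{k+1}+3M\le e^{\theta_k}\bigl(V(t_k,z_{k+1})+3M\bigr).
\]
Since $\theta_k\to0$, it follows for large $k$ that
\[
V_{k+1}\le\frac{e^{\theta_k}}{1+2\theta_k}V_k+3M(e^{\theta_k}-1)
\le\Bigl(1-\frac{\theta_k}2\Bigr)V_k+6M\theta_k\le\max\{V_k,12M\}.
\]
Thus $(V_k)$ is bounded, and \eqref{rates} holds at $(t_k,z_k)$. Together with
Lemma~\ref{path} and \eqref{back}, this proves the strong convergence and the
first two estimates.

If $p\ge1$, then $p\ge s$, and \eqref{back} gives $\|v_k\|=\OO(k^{-s})$. By the
second component of \eqref{Euler},
\[
\sigma(t_k)\nabla g(x_{k+1})
=\frac{v_k-v_{k+1}}h-\gamma(t_k)v_{k+1}-\epsilon(t_k)x_{k+1}=\OO(k^{-s}).
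\]
This is the gradient estimate, since $\sigma(t_k)\ge\delta_{k+1}/4$ for large
$k$. Finally, $x_k-x_{k-1}=h(v_k-\beta\nabla g(x_k))=\OO(k^{-s})$.
\end{proof}

\begin{remark}
Theorem~\ref{disc} contains \cite[Theorem 4.2]{STZ}. That result assumes
$1<p<q+1$, that $(\delta_k)$ is non-decreasing, and that
\[
\delta_{k+1}\le\frac{k^p}{(1+c)k^p-c(k+1)^p}\,\delta_k
\]
for some $c>0$. The fraction is $1+\OO(1/k)$, so our hypothesis holds. Its
conclusions are strong convergence and the rates of Corollary~\ref{cor} in
discrete time, with the velocity exponents applying to both $\|x_k-x_{k-1}\|$
and $\delta_k\|\nabla g(x_k)\|$. They follow from the comparison of exponents
already made. Its further assumptions $\delta_k\to+\infty$ and
$\delta_k^2\ge c_0k^{p-q}$ are not needed.
\end{remark}

\section{An example}

The following example justifies the correction in Remark~\ref{misprint}.

\begin{example}\label{ex}
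Let $\X=\mathbb R$, $g(x)=\frac12(x-1)^2$, $\delta(t)=t$ and
$\frac13(4q+2)<p<q+1$. Take $t_0$ with $(p+1)t_0^p\ge a\beta$, so that all the
hypotheses of \cite[Theorem 3.4]{STZ} hold. The error $e:=x-1$ satisfies
\[
\ddot e+(\gamma+\beta)\dot e+(t+\epsilon)e=-at^{-p}.
\]
Suppose that $g(x(t))=\OO\bigl(1/(\delta(t)t^{4p-2q+2})\bigr)$. Then
$te(t)=\OO(t^{q-2p-1/2})=o(t^{-p})$. Fix $\varphi\in C_c^\infty(0,1)$ with
$\int\varphi=1$, multiply the equation by $\varphi(t-n)$, and integrate by parts
to remove all derivatives from $e$. As $n\to+\infty$, the left side is
$o(n^{-p})$, while the right side is asymptotic to $-an^{-p}$. This is a
contradiction.
\end{example}

\section{Conclusions}

The strong convergence theorems of \cite{STZ}, for the system \eqref{DS} and for
the algorithm (IPGA), both follow from the inequalities \eqref{A} and \eqref{B}.
With time frozen, the energy decays at a rate of order $t^{-r}$, while the
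equilibrium moves at speed $\OO(1/t)$. The distance to the Tikhonov path is
bounded by the ratio $t^{r-1}$, which tends to zero because $q<1$ and $p<q+1$.
The argument does not reach the regime $p\ge q+1$, for which we refer to
\cite{LHX} and to the weak convergence results of \cite{L1,STZ}.

\end{document}
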